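# ASYMPTOTICALLY EXACT QUERY BOUNDS FOR THE DETERMINISTIC APPROXIMATION OF MATRIX GAMES

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We determine what fraction of an $(m,n)$-matrix game with entries in $[-1,1]$ a deterministic approximation algorithm has to examine. For fixed $\varepsilon$ and $\min(m,n)\to\infty$, the worst-case fraction tends to $1-\varepsilon$ for finding the value to within $\varepsilon<1$, and to $1-\varepsilon/2$ for finding $\varepsilon$-optimal strategies with $\varepsilon<2$. Polynomial-time algorithms attain both limits. In particular, the leading constant in the lower bound of Grigoriadis and Khachiyan for the value cannot be improved. For $\varepsilon$-equilibria with $\varepsilon<1$ the limit is $1-\varepsilon$, provided that $\log(m+n)=o(\min(m,n))$. Under the same proviso, the fraction needed for the value by bounded-error, nonuniform algorithms with a fixed number $b\ge1$ of random bits lies between $(1-\varepsilon)2^{-b}$ and $O_\varepsilon(b^42^{-b})$.

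Key words. approximation algorithms, discrepancy, lower bounds, matrix games, query complexity, random bits

**1. Introduction.** Consider a game with payoff matrix $A\in[-1,1]^{m\times n}$ and value

$$v=\min_x\max_i\,(Ax)_i=\max_y\min_j\,(A^Ty)_j,$$

where the *strategies* $x\in\mathbb R^n$ and $y\in\mathbb R^m$ are probability vectors. Write $e$ for the all-ones vector, and assume $\mu=\min(m,n)\ge2$. The strategies $x,y$ are *$\varepsilon$-optimal* if

$$Ax\le(v+\varepsilon)e,\qquad A^Ty\ge(v-\varepsilon)e,$$

and they form an *$\varepsilon$-equilibrium* if these inequalities hold with $y^TAx$ in place of $v$. Let $D_{\rm val}$, $D_{\rm opt}$ and $D_{\rm eq}$ be the least worst-case numbers of entries that a deterministic algorithm must examine to find, respectively, $v$ to within $\varepsilon$, a pair of $\varepsilon$-optimal strategies, and an $\varepsilon$-equilibrium.

Grigoriadis and Khachiyan [8] gave a randomized algorithm that finds $\varepsilon$-optimal strategies from an expected $O(\varepsilon^{-2}(m+n)\log(m+n))$ entries. They contrasted it with the bound $D_{\rm val}\ge\lfloor m/2\rfloor n$ for $\varepsilon<1/2$, which their closing remark strengthens to $\lfloor(1-\varepsilon)m\rfloor n$. For large square games, Fearnley and Savani [7] proved a bound that reads $D_{\rm eq}\ge(1-\varepsilon)n^2/4$ in our scaling, whereas $2n-1$ entries suffice for $\varepsilon\ge1$ [6]. Far fewer than $mn$ entries are needed for games with a strict saddle point [2] or, with randomization, small optimal supports [12]. The recent bounds of [9,10] count matrix-vector products, each of which may involve every entry.

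These results leave open whether a deterministic algorithm can omit any constant fraction of a general game when $\varepsilon$ is small. A nonadaptive algorithm cannot omit even one entry: if the rest of row $i$ is $+1$ and the rest of column $j$ is $-1$, then $v=a_{ij}$.

We show that an adaptive algorithm can omit asymptotically all that the adversary of [8] allows. Put $\Delta=mn\sqrt{\varepsilon/\mu}\,\log^{5/2}\mu$. Then

$$(1-\varepsilon)mn\le D_{\rm val}\le(1-\varepsilon)mn+O(\Delta)\qquad(0<\varepsilon<1),\tag{1.1}$$

$$D_{\rm opt}=(1-\varepsilon/2)mn+O(\Delta)\qquad(1/\mu\le\varepsilon<2),\tag{1.2}$$

with absolute implied constants. Thus the number of entries that can be omitted in approximating $v$ is asymptotic to $\varepsilon mn$ whenever $\varepsilon\mu/\log^5\mu\to\infty$. For fixed $\varepsilon\in(0,1)$ and $\log(m+n)=o(\mu)$ we also obtain

$$D_{\rm eq}=(1-\varepsilon+o(1))mn.\tag{1.3}$$

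Finally, we interpolate between the deterministic and randomized bounds of [8]. Fix $\varepsilon$ and allow $b$ random bits, where $1\le b\le\log_2\mu$. To approximate the value with probability $2/3$, at least $(1-\varepsilon)2^{-b}mn$ entries are necessary, and $O(b^42^{-b}mn+b(m+n)\log(m+n))$ suffice nonuniformly.

The main work is in the upper bounds. Our deterministic algorithm leaves a quasirandom set of entries unread, and repeatedly solves the game in which they all equal $-1$. It averages the solutions, as in fictitious play [3]. A column is gradually uncovered as it is played, and a row as it accumulates error. This selection of a few troublesome constraints is in the spirit of Clarkson [4]. The lower bounds use the adversaries of [7,8], with a sharper count in the case of [7].

Section 2 constructs the unread set. Sections 3 and 4 give the deterministic algorithms, Section 5 treats few random bits, and Section 6 contains the lower bounds.

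**2. A quasirandom mask.** We use $\|\cdot\|$ for the Euclidean and spectral norms, and $[\,\cdot\,]$ for the indicator of a condition.

LEMMA 1. *Let $N\ge2$ be a power of two. One can construct in polynomial time a symmetric Latin square $\rho(r,c)$ on the symbols $1,\dots,N$ with the following property. For all $1\le d\le N$ and $s_1,\dots,s_N\in\{0,\dots,d\}$, the matrix*

$$\Phi_{rc}=[\rho(r,c)\le s_c]-s_c/N\tag{2.1}$$

*has norm at most $\Lambda=5(1+\log_2d)\sqrt{d\ln2N}$.*

*Proof.* Put $L=\ln2N$. We first recall the hyperbolic cosine method [14]. Given $k$ vectors in $[-2,2]^{N-1}$, choose their signs one at a time to minimize $\sum_j\cosh(\theta S_j)$, where $S$ is the current signed sum. Each step multiplies this quantity by at most $\cosh2\theta\le\exp(2\theta^2)$. Taking $\theta=\sqrt{L/(2k)}$ gives $\|S\|_\infty\le2\sqrt{2kL}$.

Identify the indices with the additive group $\mathbb F_2^{\log_2N}$. For a subset $H$ and a nontrivial character $\chi$, write $\chi(H)=\sum_{g\in H}\chi(g)$. If $|H|=2k$, pair its elements and apply the method to the vectors $(\chi(g)-\chi(g'))_\chi$ of the pairs. This splits $H$ into halves $H_1,H_2$ with $|\chi(H_1)-\chi(H_2)|\le2\sqrt{2kL}$ for every $\chi$. If $|\chi(H)|\le5\sqrt{2kL}$, it follows that

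$$|\chi(H_i)|\le\tfrac72\sqrt{2kL}\le5\sqrt{kL}.$$

Start from the whole group, where $\chi(H)=0$, and split recursively. List the resulting singletons in order as $g_1,\dots,g_N$, and set $\rho(r,c)=t$ when $r+c=g_t$.

For a dyadic interval $I\subseteq\{1,\dots,N\}$ of length $\ell$, let $G_I$ have entries $[\rho(r,c)\in I]-\ell/N$. The characters are an orthogonal eigenbasis of $G_I$, so $\|G_I\|\le5\sqrt{\ell L}$.

Each $\{1,\dots,s_c\}$ is a disjoint union of dyadic intervals of distinct lengths. Hence $\Phi z=\sum_IG_Iz_I$, where $z_I$ is the restriction of $z$ to the indices $c$ that use $I$. At most $d/\ell$ intervals of length $\ell$ occur, and their vectors $z_I$ have disjoint supports. Their total contribution therefore has norm at most $5\sqrt{\ell L}\sqrt{d/\ell}\,\|z\|$. At most $1+\log_2d$ lengths occur. □

Let $N$ be the largest power of two not exceeding $\mu$. Given $\varepsilon\in(0,1)$, put

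$$d=\lfloor\varepsilon N\rfloor-2,$$

and assume for now that $d\ge4$. Divide the rows into $N$ classes of size at most $2m/N$, and the columns into $N$ classes of size at most $2n/N$. Row class $r$ and column class $c$ meet in a *cell* of at most $4mn/N^2$ entries.

The *initial mask* consists of the cells with $\rho(r,c)\le d$. Let $\sigma,\tau$ be the vectors of row and column class sizes. By Lemma 1, the number of entries in the initial mask is at least

$$\frac dN\,mn-\Lambda\|\sigma\|\|\tau\|\ \ge\ (d-2\Lambda)\frac{mn}N.\tag{2.2}$$

**3. Deterministic algorithm for the value.** Let $A^-$ and $A^+$ be obtained by setting all currently unexamined entries to $-1$ and to $+1$, respectively. Their values satisfy $v^-\le v\le v^+$. As entries are examined, $A^-$ and $v^-$ can only increase, while $A^+$ and $v^+$ can only decrease.

The algorithm keeps *levels* $\alpha_r,\beta_c$ for the row and column classes. Each class is *open* until the algorithm closes it. The current mask is the $0$–$1$ matrix

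$$M_{rc}=\big[\,r\text{ and }c\text{ are open, and }\lceil\alpha_r\rceil<\rho(r,c)\le d-\lceil\beta_c\rceil\,\big].$$

Set $\lambda=N\Lambda$, $T=\lceil\lambda\rceil$ and $K=\lceil\log_{3/2}(3d)\rceil$. Note that $T\ge N$.

ALGORITHM $\mathcal B$:

1. *Initialize:* $\alpha\leftarrow\beta\leftarrow0$, with all classes open.
2. For stages $k=0,\dots,K-1$, perform lines 3–8.
3. Set $X^k\leftarrow0\in\mathbb R^n$ and $u\leftarrow0\in\mathbb R^N$. Perform lines 4–7 $T$ times.
4. *Read:* examine all entries in cells with $M_{rc}=0$.
5. *Solve:* find an optimal strategy $x$ for the minimizer in $A^-$. Let $w_c$ be its total weight on class $c$.
6. *Accumulate:* $X^k\leftarrow X^k+x/T$ and $u\leftarrow u+(N/T)Mw$.
7. *$\beta$-update:* $\beta\leftarrow\beta+(\lambda/T)w$. Close all column classes with $\beta_c>d/4$ and all row classes with $u_r>2d$.
8. *$\alpha$-update:* put $f_r=\max(0,\,u_r+\alpha_r-d-1)$ and $\alpha\leftarrow\alpha+f/2$. Close all row classes with $\alpha_r>d/4$.
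9. *Output:* the average $\bar x$ of the $X^k$ with weights proportional to $(2/3)^k$. □

THEOREM 1. *Whichever entries were examined beforehand, the following hold when Algorithm $\mathcal B$ halts.*

i) *$A^+\bar x\le(v^-+2\varepsilon)e$. In particular, $v^+-v^-\le2\varepsilon$.*

ii) *$(A\bar x)_i\le v^-$ for every row $i$ that was completely examined beforehand.*

iii) *The algorithm has examined at most $40K\Lambda mn/N$ entries of the initial mask.*

*Proof.* We first check that, before and after every stage,

$$0\le\alpha_r\le d,\quad\text{and } r\text{ is closed if and only if }\alpha_r>d/4.\tag{3.1}$$

A class closed before the stage has $u_r=f_r=0$. For any other class, each step adds at most $N/T\le1$ to $u_r$, so $u_r\le2d+1$. Its new level is thus at most $3\alpha_r/2+d/2\le7d/8$. If it is closed in line 7, its new level exceeds $(d-1)/2>d/4$. This proves (3.1).

After line 4, every unexamined entry lies in the current mask. The strategy of line 5 therefore satisfies

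$$(A^+x)_i\le v^-+2(Mw)_r$$

for each row $i$ of class $r$. This remains true as $A^+$ decreases and $v^-$ increases. Consequently, at termination,

$$(A^+X^k)_i\le v^-+2u_r^k/N,\tag{3.2}$$

where $u^k$ is the final $u$ of stage $k$. Let $\alpha^k$ be the row levels at the start of stage $k$, and $\alpha^K$ the final levels. Line 8 gives

$$u_r^k\le d+1+2\alpha_r^{k+1}-3\alpha_r^k.$$

The weighted sum telescopes:

$$\sum_{k<K}(2/3)^k(u_r^k-d-1)\le3(2/3)^K\alpha_r^K\le1.$$

Since the weights sum to at least 1, the weighted average of the $u_r^k$ is at most $d+2\le\varepsilon N$. Together with (3.2), this proves (i).

For a completely examined row, every strategy found in line 5 has $(Ax)_i=(A^-x)_i\le v^-$. This proves (ii).

For (iii), we claim that in every stage

$$\sum_rf_r\le2\lambda.\tag{3.3}$$

Fix a stage, with initial row levels $\alpha$. Let $\beta^t$ be the column levels at the start of its $t$th step. Put $z_c^t=w_c/T$ if $c$ is open at that moment, and $z_c^t=0$ otherwise, where $w$ is the vector found in that step. Let $z=\sum_tz^t$. If $r$ is open at the start of the stage, then

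$$u_r\le N\sum_{t,c}z_c^t\,\big[\lceil\alpha_r\rceil<\rho(r,c)\le d-\lceil\beta_c^t\rceil\big].$$

Whenever $z_c^t>0$, we have $\lceil\alpha_r\rceil+\lceil\beta_c^t\rceil\le d/2+2\le d$. The indicator then equals $[\rho(r,c)\le d-\lceil\beta_c^t\rceil]-[\rho(r,c)\le\lceil\alpha_r\rceil]$. Centering both terms as in (2.1), we obtain

$$u_r\le\sum_{t,c}z_c^t(d-\alpha_r-\beta_c^t)+\delta_r,\qquad\delta=N(\Phi'-\Phi'')z.\tag{3.4}$$

Here $\Phi''$ is the transpose of the matrix (2.1) with thresholds $\lceil\alpha_r\rceil$. Column $c$ of $\Phi'$ is the average, with weights $z_c^t/z_c$, of the columns (2.1) with thresholds $d-\lceil\beta_c^t\rceil$; it is zero if $z_c=0$. Choosing a threshold independently for each column exhibits $\Phi'$ as a convex combination of matrices (2.1). Lemma 1 thus gives

$$\|\delta\|\le2\lambda\|z\|.\tag{3.5}$$

This bound is weak when $z$ is concentrated, but in that case the column levels rise and compensate. Indeed, $\beta_c^t\ge\lambda\sum_{s<t}z_c^s$ and $\sum_t\|z^t\|^2\le1/T$, so

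$$\sum_{t,c}z_c^t\beta_c^t\ge\frac\lambda2\Big(\|z\|^2-\sum_t\|z^t\|^2\Big)\ge g-1,\qquad\text{where } g=\frac\lambda2\|z\|^2.$$

As $\sum_cz_c\le1$, (3.4) yields $f_r\le\max(0,\delta_r-g)$. The same holds for previously closed classes, which have $f_r=0$. If $z=0$, then $f=0$. Otherwise $\max(0,\delta_r-g)\le\delta_r^2/(4g)$, and (3.5) gives

$$\sum_rf_r\le\frac{4\lambda^2\|z\|^2}{2\lambda\|z\|^2}=2\lambda.$$

This proves (3.3).

It follows that $\sum_r\alpha_r\le K\lambda$ at termination, while $\sum_c\beta_c=K\lambda$ by line 7. Because $\rho$ is a Latin square, an open row class removes at most $\lceil\alpha_r\rceil$ cells from the initial mask, and a closed one removes $d<4\alpha_r$. The same holds for column classes. At most $8K\lambda+2N\le10K\lambda$ cells are therefore removed, each with at most $4mn/N^2$ entries. □

COROLLARY 1. *For $0<\varepsilon<1$, a deterministic polynomial-time algorithm reaches $v^+-v^-\le2\varepsilon$ after examining at most $(1-\varepsilon)mn+O(\Delta)$ entries. The number $(v^++v^-)/2$ is then within $\varepsilon$ of $v$.*

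*Proof.* If $d<4$, then $\varepsilon\mu<12$ and $\varepsilon mn=O(\Delta)$, so we may examine everything. Otherwise run Algorithm $\mathcal B$, which solves $KT$ linear programs. By (2.2) and Theorem 1(iii), it leaves at least

$$(\varepsilon N-3-2\Lambda-40K\Lambda)\,mn/N$$

entries unexamined. Here $K\Lambda=O(\sqrt{\varepsilon N}\log^{5/2}N)$ and $N>\mu/2$. □

For some accuracies, a different method makes the error term linear.

PROPOSITION 1. *If $\varepsilon=1-1/k$ for an integer $2\le k\le m$, then $D_{\rm val}\le(n+k(k-1))\lceil m/k\rceil$.*

*Proof.* Split the rows into $k$ nonempty blocks of size at most $\lceil m/k\rceil$. Each block keeps a list of columns, which are examined within that block. Its *score* is the value of this subgame, or 1 if the list is empty. The *leader* is the first block of largest score. Scores never increase as the lists grow.

Append the columns in turn, each to the list of the current leader. Call a column *covered* if it belongs to the current leader's list or is in a nonfinal position of some list. While an uncovered column exists, append it to the leader's list. Only the at most $k$ columns that are final after the first pass can be appended again, each at most $k-1$ times. This gives the stated count.

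Let $\theta$ be the final score of the leader. In $A^+$, each block has a minimizer's strategy that holds its rows to at most $\theta$. Averaging these $k$ strategies gives $v^+\le\theta/k+(1-1/k)$.

Each block with a nonempty list was the leader just before its last column arrived, and its score was then at least $\theta$. Thus every block has a maximizer's strategy earning at least $\theta$ in $A^-$ against its nonfinal columns, and the leader has one that does so against its whole list. All columns are covered, so averaging gives $v^-\ge\theta/k-(1-1/k)$. Hence $v^+-v^-\le2\varepsilon$. □

At the threshold $\varepsilon=1/2$ of [8], Proposition 1 and the lower bound in (1.1) give $mn/2\le D_{\rm val}\le mn/2+m$ for even $m$.

**4. Strategies and equilibria.** For equilibria we shall use the sparsification theorem of Althöfer [1] and Lipton and Young [11]: in any game in $[-1,1]^{m\times n}$, each player has a $\gamma$-optimal strategy with support of size $O(\gamma^{-2}\log(m+n))$. We apply it only to the known matrices $A^\pm$, so it costs no queries.

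THEOREM 2.

i) *For $0<\varepsilon<2$, a deterministic polynomial-time algorithm finds $\varepsilon$-optimal strategies from at most $(1-\varepsilon/2)mn+O(\Delta)$ entries.*

ii) *For fixed $\varepsilon\in(0,1)$ and $\log(m+n)=o(\mu)$, we have $D_{\rm eq}\le(1-\varepsilon+o(1))mn$.*

*Proof.* For (i), apply Corollary 1 with $\varepsilon/2$. Output an optimal $x$ for $A^+$ and an optimal $y$ for $A^-$.

For (ii), the uncertainty $v^+-v^-$ must be shared equally between the players. Put $\gamma=(\log(m+n)/\mu)^{1/4}$ and $\eta=\varepsilon-\gamma$. We may assume $\gamma\le\eta$. All calls to Algorithm $\mathcal B$ use accuracy $\eta$. After one initial call, repeat the following round.

Record the current values $v_0^\pm=v^\pm$, which satisfy $v_0^+-v_0^-\le2\eta$. Choose sparse strategies with

$$A^+x^0\le(v_0^++\gamma)e,\qquad(A^-)^Ty^0\ge(v_0^--\gamma)e,\tag{4.1}$$

and examine all rows and columns in their supports. Run Algorithm $\mathcal B$ on $A$ to obtain $x^1$, and on $-A^T$ to obtain $y^1$. The two calls have the same initial mask, since $\rho$ is symmetric. Stop if neither $v^-$ nor $v^+$ has moved by more than $\gamma$ during the round.

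There are at most $1+2/\gamma$ rounds. In the last one, Theorem 1(i),(ii) give

$$Ax^1\le(v_0^-+2\eta+\gamma)e,\qquad(y^0)^TAx^1\le v_0^-+\gamma,$$

$$A^Ty^1\ge(v_0^+-2\eta-\gamma)e,\qquad(y^1)^TAx^0\ge v_0^+-\gamma.$$

The two payoffs on the right are known exactly, as is $p=(y^0)^TAx^0$.

If $p>v_0^-+\eta$, choose $x$ on the segment from $x^0$ to $x^1$ with $(y^0)^TAx=v_0^-+\eta$. Both endpoints satisfy $Ax\le(v_0^-+2\eta+\gamma)e$. Together with (4.1), this shows that $(x,y^0)$ is an $\varepsilon$-equilibrium. If $p<v_0^+-\eta$, argue symmetrically with $x^0$ and the segment from $y^0$ to $y^1$. In the remaining case, (4.1) shows that $(x^0,y^0)$ is an $\varepsilon$-equilibrium.

The number of entries examined is at most

$$(1-\eta)mn+O\big(\gamma^{-1}\Delta+\gamma^{-3}(m+n)\log(m+n)\big)=(1-\varepsilon+o(1))mn.\qquad\square$$

**5. Algorithms with few random bits.** We next combine the exponential weights of [8] with successive halving, as used for bandits [5], and with Newman's argument for saving random bits [13]. The last step is nonconstructive, so this result bounds queries only. Implied constants in this section depend on $\varepsilon$.

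THEOREM 3. *Fix $\varepsilon\in(0,1)$. For all $m,n$ and integers $1\le b\le\log_2\mu$, there is an algorithm that uses $b$ random bits, examines*

$$O\big(b^42^{-b}mn+b(m+n)\log(m+n)\big)$$

*entries, and on every input finds $\varepsilon$-optimal strategies and the value to within $\varepsilon$ with probability at least $2/3$.*

*Proof.* Put $R=2^b$ and $\gamma=\varepsilon/24$. Round each examined entry, with error at most $\gamma$, to a fixed set of at most $2/\gamma$ points of $[-1,1]$. Write $A$ for the rounded matrix. Let $G=2^L$ be the least power of two with $G\ge9R/\gamma^2$, so that $L=O(b)$.

At first we allow unlimited randomness. An *estimate* of a payoff $y^TAx$ is the mean of $h$ entries sampled independently from $y\otimes x$, where $h$ will be chosen later. It is *accurate* if its error is at most $\gamma/L$. By Hoeffding's inequality, this fails with probability at most $2\exp(-h\gamma^2/(2L^2))$. Suppose for now that all estimates are accurate.

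*Thinning a strategy.* Suppose we are given strategies $\hat x,y$ and a set $I$ of completely examined rows. Let $s=\lceil n/R\rceil+\lceil2\gamma^{-2}\ln(2mG)\rceil$. There are strategies $\xi_1,\dots,\xi_G$, each with support of size at most $s$, such that

$$\Big\|\frac1G\sum_g\xi_g-\hat x\Big\|_1\le\gamma,\qquad(A\xi_g)_i\le(A\hat x)_i+\gamma\quad\text{for all }g\text{ and }i\in I.$$

To see this, let each $\xi_g$ be the empirical distribution of $s$ independent samples from $\hat x$. The expected distance on the left is at most $\sqrt{n/(Gs)}\le\gamma/3$, so the first condition fails with probability at most $1/3$. The second fails with probability at most $mG\exp(-s\gamma^2/2)\le1/2$. The conditions involve only examined entries, so a suitable family can be selected without queries.

Halve this family $L$ times. Each time, estimate the payoff of each half's average against $y$, and keep the half with the smaller estimate. A halving raises the true average by at most $2\gamma/L$. The surviving strategy $\xi$ thus satisfies $y^TA\xi\le y^TA\hat x+3\gamma$.

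*The iteration.* Perform $T=\lceil\gamma^{-2}\ln R\rceil$ steps. Every row and column starts open, with weight 1. When its weight exceeds $R\exp(8\gamma^2T)$, it is closed and completely examined, and its weight is frozen. Abort if more than $m/R$ rows or $n/R$ columns would be closed.

In each step, let $y,x$ be proportional to the weights of the open rows and columns. Form the game whose pure strategies are the closed rows together with $y$, and the closed columns together with $x$. Its only unknown payoff is $y^TAx$, which we estimate. Let $w$ be its value, and let $\hat x,\hat y$ be its optimal strategies, viewed as strategies for $A$. Thinning $\hat x$ against $y$ and the closed rows gives $\xi$ with

$$y^TA\xi\le w+4\gamma,\qquad(A\xi)_i\le w+\gamma\quad\text{for closed }i.\tag{5.1}$$

Examine the columns in the support of $\xi$. Symmetrically, thin $\hat y$ to $\zeta$ and examine its rows. Then multiply the weight of each open row $i$ by $\exp(\gamma((A\xi)_i-w))$, and that of each open column $j$ by $\exp(\gamma(w-(A^T\zeta)_j))$.

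Since $\exp t\le1+t+t^2$ for $|t|\le1$, (5.1) shows that the total row weight grows by a factor of at most $1+8\gamma^2$ per step. Hence at most $m/R$ rows are closed. Likewise at most $n/R$ columns are closed, and the algorithm does not abort.

The sum of $(A\xi)_i-w$ over the steps in which row $i$ is open is at most $\gamma^{-1}(\ln R+8\gamma^2T)+2\le10\gamma T$. Each later step contributes at most $\gamma$. The averages over all steps therefore satisfy

$$A\bar\xi\le(\bar w+11\gamma)e,\qquad A^T\bar\zeta\ge(\bar w-11\gamma)e.$$

Undoing the rounding replaces $11\gamma$ by $12\gamma=\varepsilon/2$, so $(\bar\xi,\bar\zeta,\bar w)$ is a correct output.

*Saving random bits.* There are at most $T(4L+1)=O(b^2)$ estimates. A choice $h=O(b^2mn/R)$ makes the failure probability $p$ satisfy $8p<(\gamma/2)^{3mn/R}$. Draw $R$ independent random tapes. On a fixed rounded matrix, at least a third of them fail with probability at most

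$$2^Rp^{R/3}<(\gamma/2)^{mn}.$$

There are at most $(2/\gamma)^{mn}$ rounded matrices. Hence, for some list of $R$ tapes, fewer than a third fail on each input. The $b$ random bits select a tape from this list.

The estimates examine $O(b^4mn/R)$ entries. The supports and the closed rows and columns account for $O(b\,mn/R+b(m+n)\log(m+n))$ more. □

**6. Matching lower bounds.** Part (i) below is the argument of [8], which works for all $\varepsilon<1$. Strategies need their own argument, since evaluating $y^TAx$ may require further queries. For part (ii) we use the hidden column of [7].

PROPOSITION 2. *The following worst-case bounds hold already for $A\in\{-1,1\}^{m\times n}$.*

i) *For $0<\varepsilon<1$, $D_{\rm val}\ge\lceil(1-\varepsilon)m\rceil n$.*

ii) *For $0<\varepsilon<2$, a deterministic algorithm that finds an $\varepsilon$-optimal strategy for the minimizer alone examines at least $(1-\varepsilon/2)mn-m(\sqrt{2\varepsilon n}+1)$ entries.*

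iii) *For $0<\varepsilon<1$, an algorithm that uses $b$ random bits and finds the value to within $\varepsilon$ with probability at least $2/3$ examines at least $(1-\varepsilon)2^{-b}mn$ entries.*

*Proof.* For a parameter $1\le k\le m$, answer $-1$ to the first $m-k$ distinct queries in each column, and $+1$ to the rest. Call a column *hidden* if no $+1$ has been revealed in it. Every other column has received at least $m-k+1$ queries, and every column of $A^+$ contains at least $k$ entries $+1$.

For (i), take $k=\lfloor\varepsilon m\rfloor+1$. While a column is hidden, $v^-=-1$. The uniform row strategy gives $v^+\ge-1+2k/m>-1+2\varepsilon$. No number is within $\varepsilon$ of both values, so the algorithm cannot stop with a hidden column.

For (ii), put $\eta=\varepsilon/2$, $g=\lceil\sqrt{\eta n}\rceil$ and $k=\lfloor\eta m(1+1/g)\rfloor+1$. We show that the number of queries is at least

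$$(1-\eta)mn-\eta mn/g-gm,\tag{6.1}$$

which implies the claim. If $k>m$, then (6.1) is negative, so assume $k\le m$.

Suppose the algorithm outputs $x$ while $g+1$ columns are hidden. One of them, say $j$, has $x_j\le1/(g+1)$. Complete column $j$ with $-1$ and all other columns with $+1$. The resulting game has value $-1$, but the average component of $Ax$ is at least

$$-1+\frac{2k}m\cdot\frac g{g+1}>-1+\varepsilon.$$

Thus a correct algorithm leaves at most $g$ columns hidden. It makes at least $(n-g)(m-k+1)$ queries, and this is at least (6.1).

For (iii), run the algorithm on all $2^b$ random strings and report the median answer. This is a deterministic algorithm to which (i) applies. □

Proposition 2(i) and Corollary 1 prove (1.1), and Proposition 2(ii) and Theorem 2(i) prove (1.2). Both strategies of an $\varepsilon$-equilibrium are $2\varepsilon$-optimal, so Proposition 2(ii) and Theorem 2(ii) prove (1.3).

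We do not know whether the error term in (1.1) can be made $O(m+n)$ for every fixed $\varepsilon$, as it can for the accuracies of Proposition 1, or whether the factor $b^4$ in Theorem 3 can be removed.
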